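# The exact Wasserstein convergence rate for the functional central limit theorem for non-expansive Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a Markov chain that does not expand the $L_1$-Wasserstein distance, and whose distance to equilibrium after $n$ steps from $x$ is at most $\Lambda(x)r(n)$. We determine which rates $r$ and tail bounds on $\Lambda$ force a functional central limit theorem (CLT) for every centered Lipschitz function whose partial sums are at least of order $\sqrt n$. The exact condition is $\sum_{k<n}r(k)L((k+1)/n)=o(\sqrt n)$, where $L$ bounds the upper quantiles of $\Lambda$. When it holds, the sums, normalized by their mean absolute value, satisfy the functional CLT from every point at which $\Lambda$ is finite. Whenever it fails, we construct a counterexample. For such chains and functions, the exact condition for the ordinary CLT is $r(n)=o(n^{-1/2})$ over the class $\Lambda\in L^q$, $q>2$, and $\sum r(n)^2<\infty$ over the class $\Lambda\in L^2$. Both are weaker than the condition given by the Maxwell–Woodroofe criterion, and both allow an infinite asymptotic variance.

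**Keywords:** Bernoulli shift, Invariance principle, Maxwell–Woodroofe condition, Non-expansive Markov chain, Subgeometric convergence.

## 1. Introduction

Convergence bounds in Wasserstein distance are available for many Markov chains that are hard to analyze in total variation. To use such a bound for assessing Monte Carlo error, one needs to know how fast the convergence must be for a CLT to hold. Komorowski and Walczuk (2012) treat geometric rates. Jin and Tan (2020) prove a CLT for Lipschitz functions under a second moment condition, the two-point bound $W(\delta_xQ^n,\delta_yQ^n)\le Cr(n)\psi(x,y)$, and the rate condition
$$R(n):=\sum_{k=0}^{n-1}r(k)=o(\sqrt n).\tag{1.1}$$
Here $Q$ is the transition kernel and $W$ is the Wasserstein distance induced by the metric $\psi$. The best constant in the two-point bound is submultiplicative in $n$, so these hypotheses in fact force a geometric rate. Slower convergence is expressed by a bound on the distance to the invariant distribution $\pi$,
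$$W(\delta_xQ^n,\pi)\le\Lambda(x)r(n).\tag{1.2}$$

A later version of that paper (Jin, n.d., Theorem 3) adopts (1.2) with $\Lambda\in L^2(\pi)$, and replaces (1.1) by
$$\sum_{n\ge1}r(n)/\sqrt n<\infty .\tag{1.3}$$
This implies the criterion of Maxwell and Woodroofe (2000), and hence a CLT from almost every starting point (Cuny and Merlevède, 2014). Brown (2026) obtains a CLT from bounded-Lipschitz convergence with an integrable weight and a faster rate. For general stationary sequences, criteria of Maxwell–Woodroofe type are known to be optimal (Peligrad and Utev, 2005, 2006; Volný, 2010; Dedecker, 2015). One might therefore expect (1.3) to be the limit of this approach.

We show that it is not the limit for non-expansive chains, those with $W(\delta_xQ,\delta_yQ)\le\psi(x,y)$, and we find the limit exactly. Non-expansiveness is already a hypothesis of the standard theorems that give subgeometric Wasserstein rates (Butkovsky, 2014; Durmus et al., 2016). Our main results, Theorems 1 and 2, concern centered Lipschitz functions of such chains whose partial sums are at least of order $\sqrt n$ in $L^1$. If $L$ bounds the upper quantiles of $\Lambda$, then
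$$\Theta(n):=\sum_{k=0}^{n-1}r(k)\,L\Big(\frac{k+1}{n}\Big)=o(\sqrt n)\tag{1.4}$$
implies a functional CLT from every point at which $\Lambda$ is finite. For every pair $(r,L)$ that violates (1.4), there is a chain for which the functional CLT fails under all normalizations.

In this setting the original condition (1.1) turns out to be exactly right for the ordinary CLT when $\Lambda\in L^q(\pi)$ with $q>2$. At $q=2$ the threshold changes to $\sum r(n)^2<\infty$. The normalization may have to grow faster than $\sqrt n$, so these CLTs cannot follow from a criterion that gives a finite asymptotic variance. Unlike Jin's theorem, they require non-expansiveness, and we show that this cannot be avoided.

Normalization by the mean absolute value of the sum goes back to Dehling et al. (1986). The closest analogue of Theorem 1 that we know is the invariance principle of Merlevède and Peligrad (2000), which uses this normalization and a quantile condition. It requires strong mixing, which our chains need not have. Our proof uses the martingale approximation of Wu and Woodroofe (2004), the good-$\lambda$ method of Burkholder (1973), and the identification of Brownian limits through asymptotically independent increments (Billingsley, 1968). One of our counterexamples borrows from Volný (2010) the idea of superposing independent rare shocks.

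Section 2 collects notation and standard tools. Section 3 proves the CLT and the matching lower bound. Section 4 derives the thresholds under moment conditions, examines the rates between (1.1) and (1.3), and finds the critical modulus of continuity for functions of contractive chains.

## 2. Preliminaries

### 2.1. On non-expansive Markov chains

Let $(\mathcal X,\psi)$ be a Polish metric space. Let $(X_n)$ be a Markov chain on $\mathcal X$ with kernel $Q$, natural filtration $(\mathcal F_n)$, and an invariant distribution $\pi$ with a finite first moment. We write $P_x,E_x$ for the chain started at $x$, and $P,E$ for the stationary chain. The $L^2(P)$ norm is $\|\cdot\|$. The letters $c,C$ denote positive constants that may change from line to line.

For a function $g$ that is centered, meaning $\pi(g)=0$, put
$$S_n=S_n(g)=\sum_{k=0}^{n-1}g(X_k),\qquad S_n^*=\max_{k\le n}|S_k|.$$
Let $Z_n\in C[0,1]$ be the polygonal path with $Z_n(k/n)=S_k$. With $B$ a standard Brownian motion, define
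$$\sigma_n=\|S_n\|,\qquad \rho_n=E|S_n|\,/\,E|B_1| .$$

The distance $W(\mu,\nu)$ is the infimum of $\int\psi\,d\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$. For measures with finite first moments, it equals the supremum of $|\mu(f)-\nu(f)|$ over 1-Lipschitz $f$. Set
$$w_n(x)=W(\delta_xQ^n,\pi),\qquad H_n=\sum_{k<n}w_k,\qquad H_n^*=\max_{0\le i\le n}H_n(X_i).$$
Our structural assumption is the following.

**B1.** $W(\delta_xQ,\delta_yQ)\le\psi(x,y)$ for all $x,y\in\mathcal X$.

**Lemma 1** *Assume B1.*

*(a) We have $w_{n+1}\le w_n$ and $w_{n+k}\le Q^kw_n$. If $g$ is centered and 1-Lipschitz, then $|Q^ng|\le w_n$.*

*(b) If $F:\mathcal X^m\to\mathbb R$ is 1-Lipschitz in each variable, then*
$$|E_xF(X_\ell,\dots,X_{\ell+m-1})-EF(X_0,\dots,X_{m-1})|\le m\,w_\ell(x).$$

*Proof.* By invariance, $\delta_xQ$ has a finite first moment for some $x$, and hence by B1 for all $x$. Also by B1, $Q$ does not increase Lipschitz constants. Part (a) follows because $w_n(x)=\sup_f|Q^nf(x)|$, where $f$ ranges over centered 1-Lipschitz functions.

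For (b), integrate out the variables of $F$ one at a time, starting from the last. Each step adds the Lipschitz constant of the eliminated variable to that of the preceding one. Thus $x\mapsto E_xF(X_0,\dots,X_{m-1})$ is $m$-Lipschitz, and duality gives the claim. $\square$

### 2.2. On inequalities and limit laws

We use four classical facts.

1. (Davis, 1970.) If $M$ is a martingale with $M_0=0$ and $[M]_n=\sum_{i\le n}(M_i-M_{i-1})^2$, then $E\max_{k\le n}|M_k|$ and $E[M]_n^{1/2}$ agree up to universal factors.
2. (Hardy–Littlewood.) The integral of a product of two nonnegative functions is at most the integral of the product of their decreasing rearrangements.
3. (Lévy.) A continuous centered process that starts at 0 and has stationary independent increments is distributed as $aB$ for some $a\ge0$.
4. (Convergence of types.) Suppose that a subsequence of $(S_n)$, suitably scaled, has a limit law that is neither normal nor degenerate. Then $(S_n-a_n)/b_n\Rightarrow N(0,1)$ is false for all constants $a_n$ and $b_n>0$. When this last conclusion holds, we say that *the CLT fails under every normalization*.

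## 3. Main results

Section 3.1 turns Wasserstein bounds into maximal inequalities. Section 3.2 deduces the CLT, and Section 3.3 shows that its rate condition cannot be weakened.

### 3.1. Maximal inequalities based on convergence rates

A *rate* is a nonincreasing function $r:\{0,1,\dots\}\to(0,\infty)$. For a rate, (1.1) is equivalent to $r(n)=o(n^{-1/2})$. An *envelope* is a nonincreasing integrable function $L:(0,1]\to[1,\infty)$. Given a rate and an envelope, consider the following assumptions.

**B2.** There is a measurable $\Lambda:\mathcal X\to[0,\infty]$ such that $w_n\le r(n)\Lambda$ for all $n\ge0$, and $\pi(\Lambda>L(u))\le u$ for all $u\in(0,1]$.

**B3.** Condition (1.4) holds.

**B3′.** Either (i) $\Lambda\in L^q(\pi)$ for some $q>2$ and (1.1) holds, or (ii) $\Lambda\in L^2(\pi)$ and $\sum r(n)^2<\infty$.

Any integrable $\Lambda$ has an envelope, namely the maximum of 1 and its decreasing rearrangement. Each of B3 and B3′ implies (1.1).

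Under B1 and B2, Lemma 1(a) with $k=\lfloor j/2\rfloor$ gives $w_j\le Q^kw_{j-k}\le r(k)Q^k\Lambda$. Hence
$$H_n\le G_n:=2\sum_{k<n}r(k)Q^k\Lambda .\tag{3.1}$$
Write $G_n^*=\max_{0\le i\le n}G_n(X_i)$.

**Lemma 2** *Let $r$ be a rate and let $\Lambda\ge0$ be measurable.*

*(a) If $\pi(\Lambda>L(u))\le u$ for all $u$ and B3 holds, then $EG_n^*=o(\sqrt n)$.*

*(b) If B3′ holds, then $\|G_n^*\|=o(\sqrt n)$.*

*Proof.* (a) Fix $\lambda>0$. Let $\tau=\min\{i:G_n(X_i)>\lambda\}$, and suppose that $p=P(\tau\le n)>0$. By the strong Markov property,
$$\lambda p\le2\sum_{j<2n}E\big[r(j-\tau)\,1\{\tau\le n,\ 0\le j-\tau<n\}\cdot\Lambda(X_j)\big].$$
View the sum as an integral for the product of counting measure on $\{0,\dots,2n-1\}$ and $P$. The first factor has decreasing rearrangement $r(\lfloor s/p\rfloor)1\{s<np\}$. That of the second is at most $L(s/2n)$. Put $N=\lceil2n/p\rceil$. The Hardy–Littlewood inequality and the substitution $s=pt$ give
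$$\lambda\le2\int_0^nr(\lfloor t\rfloor)L(t/N)\,dt\le2r(0)\int_0^1L(t/N)\,dt+2\Theta(N).$$
Since $r(0)L(1/N)\le\Theta(N)$, B3 implies $L(u)=o(u^{-1/2})$ as $u\to0$. So the right side is $o(\sqrt N)$.

As $n\le N\le3n/p$, there are numbers $\eta_n\to0$, independent of $\lambda$, such that
$$P(G_n^*>\lambda)=p\le\eta_n^2\,n/\lambda^2 .$$
Integrating in $\lambda$ gives $EG_n^*\le2\eta_n\sqrt n$.

(b) Let $Y=\max_{i\le n}\sum_{k<n}r(k)\Lambda(X_{i+k})$. Then $G_n(X_i)\le2E(Y\mid\mathcal F_i)$, so $\|G_n^*\|\le4\|Y\|$ by Doob's inequality. In case (i) we may take $q$ finite, with conjugate exponent $q'<2$. Hölder's inequality gives
$$\|Y\|\le\Big(\sum_{k<n}r(k)^{q'}\Big)^{1/q'}\big(2n\,\pi(\Lambda^q)\big)^{1/q}=o(n^{1/q'-1/2})\,n^{1/q}=o(\sqrt n).$$
In case (ii), split $\Lambda$ at a level $K$ and apply the Cauchy–Schwarz inequality to the large values:
$$\|Y\|\le KR(n)+\Big(\sum_kr(k)^2\Big)^{1/2}\big(2n\,\pi(\Lambda^21\{\Lambda>K\})\big)^{1/2}.$$
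Divide by $\sqrt n$, and let $n\to\infty$ and then $K\to\infty$. $\square$

For the rest of this subsection, $g$ is centered and 1-Lipschitz, and we assume only B1 and
$$\epsilon_n:=EH_n^*=o(\sqrt n).\tag{3.2}$$
We work at the increasing scale $s_n=\sqrt n+ES_n^*$. The first step is to show that it grows at least diffusively.

**Lemma 3** *For $1\le m\le n$, we have $s_m\le C(\sqrt{m/n}\,s_n+\epsilon_n)$. Moreover, $\sum_{j:2^j<n}s_{2^j}\le Cs_n$.*

*Proof.* Let $h=n^{-1}\sum_{k=1}^n\sum_{j<k}Q^jg$ and $d=n^{-1}\sum_{k=1}^nQ^kg$. Then $g=h-Qh+d$, and Lemma 1(a) gives $|h|\le H_n$ and $|d|\le H_n/n$. The martingale $M_k=\sum_{i=1}^k(h(X_i)-Qh(X_{i-1}))$ has stationary increments, and
$$S_k-M_k=h(X_0)-h(X_k)+\sum_{i<k}d(X_i).$$
Therefore $\max_{k\le n}|S_k-M_k|\le3H_n^*$.

With $K=\lfloor n/m\rfloor$, the Cauchy–Schwarz inequality gives
$$[M]_n^{1/2}\ge K^{-1/2}\sum_{i=1}^K\big([M]_{im}-[M]_{(i-1)m}\big)^{1/2}.$$
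Hence $E[M]_n^{1/2}\ge\sqrt K\,E[M]_m^{1/2}$. By Davis's inequality,
$$ES_m^*\le CK^{-1/2}(ES_n^*+3\epsilon_n)+3\epsilon_n ,$$
which proves the first claim. Since $\epsilon_n=o(s_n)$, it follows that there is $j_0$ with $s_{2^{j-j_0}}\le s_{2^j}/2$ for all large $j$. This proves the second claim. $\square$

Next we control the effect of the starting point.

**Lemma 4** *There is a constant $C_1$ such that, for all $x$ and $n\ge1$,*
$$E_xS_n^*\le C_1s_n+2H_n(x).\tag{3.3}$$
*Moreover, there are functions $\Delta_n$ such that*
$$|E_x\Psi(Z_n/s_n)-E\Psi(Z_n/s_n)|\le\Delta_n(x)$$
*for all 1-Lipschitz $\Psi:C[0,1]\to\mathbb R$. They satisfy $\pi(\Delta_n)\to0$, and $\Delta_n(x)\to0$ whenever $H_n(x)=o(\sqrt n)$.*

*Proof.* The variable $S_m^*$ is 1-Lipschitz in each of $X_0,\dots,X_{m-1}$. Splitting a path of length $2m$ in half and using Lemma 1(b), we get
$$E_xS_{2m}^*\le E_xS_m^*+s_m+m\,w_m(x).$$
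Iterate over powers of two, starting from $E_xS_1^*\le w_0(x)$:
$$E_xS_n^*\le w_0(x)+\sum_{j:2^j<n}\big(s_{2^j}+2^jw_{2^j}(x)\big).$$
Since $2^jw_{2^j}\le2\sum_{2^{j-1}<k\le2^j}w_k$, Lemma 3 gives (3.3).

Now let $1\le\ell<n$. Replacing the first $\ell$ summands by zero changes $Z_n$ by at most $S_\ell^*$. Apply Lemma 1(b) to the modified path, and use (3.3) and $\ell w_\ell\le H_n$. This gives
$$|E_x\Psi(Z_n/s_n)-E\Psi(Z_n/s_n)|\le\frac{(C_1+1)s_\ell+(2+n/\ell)H_n(x)}{s_n}.$$
Let $\Delta_n(x)$ be the minimum of the right side over $\ell$. For $\ell=\lceil\delta n\rceil$, Lemma 3 gives $\limsup s_\ell/s_n\le C\sqrt\delta$. Since $\pi(H_n)\le\epsilon_n$ and $\delta$ is arbitrary, both limits follow. $\square$

The conditional first moment bound (3.3) improves to a tail bound.

**Lemma 5** *For $y>0$, we have $\limsup_nP(S_n^*>ys_n)\le Cy^{-3}$. The sequence $S_n^*/s_n$ is uniformly integrable. If $\|H_n^*\|=o(\sqrt n)$, then so is $(S_n^*/s_n)^2$.*

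*Proof.* Let $\lambda\ge\lambda_0:=24C_1s_n$. The time $\tau=\min\{k:|S_{k+1}|>\lambda\}$ is a stopping time, with $|S_\tau|\le\lambda$ and $\{\tau<n\}=\{S_n^*>\lambda\}$. If $S_n^*>2\lambda$, then $\max_{k\le n}|S_{\tau+k}-S_\tau|>\lambda$. On $\{H_n(X_\tau)\le\lambda/24\}$, this last event has conditional probability at most $1/8$, by (3.3) and Markov's inequality. Thus
$$P(S_n^*>2\lambda)\le\tfrac18P(S_n^*>\lambda)+P(24H_n^*>\lambda).\tag{3.4}$$
By (3.2), the last term tends to zero uniformly in $\lambda\ge\lambda_0$. Iteration gives $\limsup_nP(S_n^*>2^k\lambda_0)\le8^{-k}$, which proves the first claim.

Let $p\in\{1,2\}$ be such that $E(H_n^*)^p=o(n^{p/2})$. Put
$$I(y)=\int_y^\infty\lambda^{p-1}P(S_n^*>\lambda)\,d\lambda=p^{-1}E\big((S_n^*)^p-y^p\big)_+ ,$$
which is finite because $S_n^*\le nH_n^*$. Integrating (3.4) gives $I(2y)\le I(y)/2+o(s_n^p)$, uniformly in $y\ge\lambda_0$. Together with $I(\lambda_0)\le(2\lambda_0)^p+I(2\lambda_0)$, this yields $I(\lambda_0)\le Cs_n^p$. Hence $\limsup_nI(2^k\lambda_0)/s_n^p\le C2^{-k}$, which is the required uniform integrability. $\square$

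### 3.2. CLTs for non-expansive Markov chains

**Proposition 1** *Assume B1 and (3.2), and let $g$ be centered and Lipschitz. The following hold in $C[0,1]$ under $P$, and under $P_x$ for every $x$ with $H_n(x)=o(\sqrt n)$.*

*(a) $Z_n/\rho_n\Rightarrow B$ along any sequence $n\to\infty$ on which $\rho_n/\sqrt n$ is bounded away from zero.*

*(b) $Z_n/\sqrt n\Rightarrow0$ along any sequence $n\to\infty$ on which $\rho_n/\sqrt n\to0$.*

*If also $\|H_n^*\|=o(\sqrt n)$, then*
$$\sigma_n-\rho_n=o(\rho_n+\sqrt n).\tag{3.5}$$

*Proof.* We may assume that $g$ is 1-Lipschitz. We first work under $P$.

Fix an integer $K$ and put $m=\lceil n/K\rceil$. By stationarity, for $\eta>0$,
$$P\Big(\sup_{|t-t'|\le1/K}|Z_n(t)-Z_n(t')|>3\eta s_n\Big)\le K\,P(S_m^*>\eta s_n).$$
Lemma 3 gives $s_n\ge c\sqrt K\,s_m$ for large $n$. By Lemma 5, the upper limit of the right side is at most $C\eta^{-3}K^{-1/2}$. Hence $(Z_n/s_n)$ is tight.

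Let $Z$ be a subsequential limit. It has stationary increments, and it is centered by Lemma 5. To see that its increments are independent, take $0=t_0<\dots<t_d\le1$, put $k_i=\lfloor nt_i\rfloor$, and let $\varphi_1,\dots,\varphi_d$ be bounded and Lipschitz. In
$$E\prod_{i=1}^d\varphi_i\big((S_{k_i}-S_{k_{i-1}})/s_n\big),$$
condition on $\mathcal F_{k_{d-1}}$. By Lemma 4, replacing the last factor by its mean causes an error of at most $C\pi(\Delta_n)\to0$. By induction the expectation factorizes in the limit. Thus $Z$ is distributed as $aB$ for some $a\ge0$. By Lemma 4, the same subsequence has the same limit under each $P_x$ in the statement.

Along this subsequence, Lemma 5 gives $\rho_n/s_n\to a$. If $a>0$, then $Z_n/\rho_n\Rightarrow B$ and $\liminf\rho_n/\sqrt n\ge a$. If $a=0$, then $ES_n^*/s_n\to0$. In that case $s_n\sim\sqrt n$, so $\rho_n/\sqrt n\to0$ and $Z_n/\sqrt n\Rightarrow0$. Every subsequence has a further subsequence of one of these two kinds, which proves (a) and (b).

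In both cases $s_n=O(\rho_n+\sqrt n)$. Under the additional hypothesis, Lemma 5 also gives $\sigma_n/s_n\to a$, and (3.5) follows. $\square$

**Theorem 1** *Assume B1, B2, and either B3 or B3′. Let $g$ be centered and Lipschitz. Then conclusions (a) and (b) of Proposition 1 hold under $P$, and under $P_x$ for every $x$ with $\Lambda(x)<\infty$. In particular, if $\liminf\rho_n/\sqrt n>0$, then*
$$Z_n/\rho_n\Rightarrow B\qquad\text{and}\qquad S_n/\rho_n\Rightarrow N(0,1).$$
*Under B3′, all these statements also hold with $\sigma_n$ in place of $\rho_n$.*

*Proof.* Combine (3.1), Lemma 2 and Proposition 1, and note that $H_n(x)\le\Lambda(x)R(n)=o(\sqrt n)$. $\square$

**Remark 1** The normalization need not be known in practice. In the nondegenerate case of Theorem 1, the continuous mapping theorem shows that the batch means statistic with a fixed number $K\ge2$ of batches converges to Student's $t_{K-1}$ distribution, as in Glynn and Iglehart (1990). The resulting intervals are asymptotically valid even if $\sigma_n^2/n\to\infty$.

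### 3.3. Counterexamples for all other rates

**Theorem 2** *Let $r$ be a rate and $L$ an envelope for which (1.4) fails. Then there are a chain satisfying B1 and B2, and a centered Lipschitz function with $\liminf\rho_n/\sqrt n>0$, such that the following hold under $P$.*

*(a) There are no constants $b_n>0$ with $Z_n/b_n\Rightarrow B$.*

*(b) If (1.1) fails, or if $\Theta(n)/\sqrt n$ is unbounded, then the CLT fails under every normalization.*

*If (1.1) fails, one can take $\mathcal X$ compact and $\Lambda=1$.*

*Proof.* **Case 1: (1.1) fails.** Replacing $r(n)$ by $\min\{r(n),(n+1)^{-1/2}\}$, we may assume that $r(n)\to0$ and $\limsup\sqrt n\,r(n)>0$.

Let $\mathcal X=\{-1,1\}^{\{0,1,\dots\}}$ and $X_{k+1}=(\xi_{k+1},X_k)$, where the $\xi_k$ are independent fair signs. Put $\psi(x,x')=r(j)$, where $j$ is the first index with $x_j\ne x_j'$. The space is compact. Driving two copies by the same signs gives B1 and $w_n\le r(n)$. We call this chain the *Bernoulli shift with rate $r$*.

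Let $T$ delete the first coordinate, so that $TX_k=X_{k-1}$, and let $y(x)=x_0$. Choose integers $n_m$, $m\ge1$, with $n_{m+1}\ge4^mn_m$ and $r(2n_m)\ge c/\sqrt{n_m}$. For $\eta>0$ define
$$U_n=\sin\Big(n^{-1/2}\sum_{k<n}y\circ T^k\Big),\qquad g_m=\frac{U_{n_m}-U_{n_m}\circ T^{n_m}}{\sqrt{n_m}},\qquad g=\eta y+\sum_mg_m.\tag{3.6}$$
The function $g$ is centered, and $g_m$ depends only on the first $2n_m$ coordinates. If $x$ and $x'$ first differ at $j$, then
$$|g(x)-g(x')|\le2\eta1\{j=0\}+4\sum_{m:2n_m>j}n_m^{-1/2}\le Cr(j).$$
So $g$ is Lipschitz.

Telescoping gives $|S_n(g_m)|\le2\min(n,n_m)/\sqrt{n_m}$, and these bounds sum to at most $8\sqrt n$. Hence $E|S_n|\ge E(\eta|S_n(y)|-8\sqrt n)_+$, and so $\liminf\rho_n/\sqrt n>0$.

At $n=n_m$, the terms $g_j$ with $j\ne m$ contribute $o(\sqrt{n_m})$ in total. By Donsker's theorem, with a two-sided Brownian motion,
$$\frac{S_{n_m}}{\sqrt{n_m}}\Rightarrow\eta B_1+Y,\qquad Y=\int_0^1\sin(B_t-B_{t-1})\,dt-\int_{-1}^0\sin(B_t-B_{t-1})\,dt .$$
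The variable $Y$ is bounded. It is nondegenerate, being a nonconstant continuous functional of Brownian motion. The normal and degenerate laws together form a weakly closed set, so $\eta B_1+Y$ is neither normal nor degenerate for small $\eta$. This proves (b), and hence (a).

**Case 2: (1.1) holds.** Then $L$ is unbounded. We build a chain with independent coordinates, each of which occasionally produces a short burst that moves the partial sums by a large amount.

*Step 1: the shape of the bursts.* Let $\Theta'(n)$ be $\Theta(n)$ without the term $k=0$, and let $\kappa=\limsup\Theta'(n)/\sqrt n$. We have
$$\Theta(n)\le\Theta'(n)+\frac{r(0)}{r(1)}\Theta'(2n).$$
So $\kappa>0$, and $\kappa=\infty$ if $\Theta(n)/\sqrt n$ is unbounded. For fixed $\delta\in(0,1)$, the terms with $k\ge\lfloor\delta n\rfloor$ sum to at most $L(\delta)R(n)=o(\sqrt n)$. Omitting them does not change $\kappa$.

Put $n_0=1$. For $m\ge1$, first choose $\delta_m>0$ with
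$$\delta_m\le2^{-m}/n_{m-1},\qquad L(\delta_m)\ge2L(1/n_{m-1}),\tag{3.7}$$
and then choose $n_m$ with $\ell_m:=\lfloor\delta_mn_m\rfloor\ge2$. Define
$$v_m(k)=r(k)L\Big(\frac{k+1}{n_m}\Big)\quad(1\le k<\ell_m),\qquad v_m(0)=v_m(1),\qquad V_m=\sum_{k<\ell_m}v_m(k).$$
We choose $n_m$ so that $V_m\ge4c_0\sqrt{n_m}$, for a fixed $c_0>0$. If $\kappa=\infty$, we can make $V_m/\sqrt{n_m}$ as large as we wish. Steps 4 and 5 will specify numbers $e_m(k)$ with $0<|e_m(k)|\le v_m(k)$.

*Step 2: the chain.* Coordinate $m$ has a rest state $o$ and active states $(s,k)$, where $s=\pm1$ and $0\le k<\ell_m$. Let $\theta(s,k)=(s,k+1)$ for $k<\ell_m-1$, and let $\theta(s,\ell_m-1)=\theta(o)=o$. At each step, with probability $1/(2n_m)$, the coordinate *restarts*: it moves to $(s,0)$ with a fresh fair sign $s$, whatever its current state. Otherwise it moves by $\theta$. A burst is the run of active states that follows a restart, until the coordinate rests or restarts again. In stationarity, each age $k$ has probability at most $1/(2n_m)$, so the coordinate is active with probability at most $\delta_m/2$.

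Put $f_m(s,k)=s\,e_m(k)$ and $f_m(o)=0$. Then
$$\psi_m(z,z')=\max_{j\ge0}|f_m(\theta^jz)-f_m(\theta^jz')|$$
is a metric that $\theta$ does not expand.

Run the coordinates independently, and add a coordinate $y$ that is a fresh fair sign at each step. The state space and metric are
$$\mathcal X=\Big\{(y,x_1,x_2,\dots):\sum_m\psi_m(x_m,o)<\infty\Big\},\qquad\psi=|y-y'|+\sum_m\psi_m(x_m,x_m').$$
This space is Polish. The chain stays in it, because almost surely only finitely many coordinates restart at each step. Under the product invariant law $\pi$, only finitely many are active. Using the same restarts and signs for two copies gives B1.

Let $g=y+\sum_mf_m$. It is 1-Lipschitz and symmetric in law. It is integrable by Step 3, and so it is centered. Independence gives $E|S_n|\ge E|S_n(y)|\ge c\sqrt n$. By (3.7),
$$P(\text{some coordinate }j>m\text{ is active during }[0,n_m))\le\sum_{j>m}n_m\delta_j\le2^{-m}.\tag{3.8}$$

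*Step 3: verification of B2.* Put $\lambda_m(s,k)=L((k+1)/n_m)$, $\lambda_m(o)=0$, and $\lambda=\sum_m\lambda_m$. Since $r$ and $L$ are nonincreasing,
$$\psi_m(\theta^nz,o)\le r(n)\lambda_m(z).\tag{3.9}$$
The nonzero values of $\lambda_m$ lie in $[L(\delta_m),L(1/n_m)]$. Hence (3.7) gives $\lambda\le2\max_m\lambda_m$ almost everywhere.

The event $\lambda_m>L(u)$ requires an age $k$ with $k+1<un_m$. Let $m_0$ be the first index with $un_{m_0}>1$. The event is impossible for $m<m_0$. Its probability is at most $u/2$ for $m=m_0$, and at most $\delta_m\le2^{-m}u$ for $m>m_0$. Therefore $\pi(\lambda>2L(u))\le u$. In particular $\pi(\lambda)<\infty$, so by (3.9) $\pi$ has a finite first moment.

Couple the chain started at $x$ with a stationary copy, using the same restarts and signs. By (3.9),
$$w_n(x)\le r(n)(\lambda(x)+A),\qquad A=\pi(\lambda)+2/r(0).$$
Since $L\ge1$, B2 holds after $\psi$ is divided by $2+A$.

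*Step 4: the case $\kappa=\infty$.* Take $e_m=v_m$. Each coordinate is a finitely dependent stationary process. Hence there is $D_{m-1}$, determined by the earlier choices, such that $\|S_n(y+f_1+\dots+f_{m-1})\|\le D_{m-1}\sqrt n$ for all $n$. Choose $n_m$ so that $V_m\ge mD_{m-1}\sqrt{n_m}$. By this choice and (3.8), $(S_{n_m}-S_{n_m}(f_m))/V_m\to0$ in probability.

The number of restarts of coordinate $m$ in $[0,n_m)$ converges in law to Poisson$(1/2)$. With probability $1-O(\delta_m)$, every burst of this coordinate that meets the interval is uninterrupted and lies inside it. Each such burst contributes $\pm V_m$. Thus $S_{n_m}/V_m$ converges in law to a sum of Poisson$(1/2)$ many independent signs. This law is neither normal nor degenerate, which proves (b) and (a).

*Step 5: the case $\kappa<\infty$.* Only (a) is claimed here. No term $v_m(k)$ exceeds $V_m/2$, since the two largest are equal. Let $k_m$ be the least integer with $\sum_{k<k_m}v_m(k)\ge V_m/4$. The remaining terms also sum to at least $V_m/4$. Put $h_m=c_0\sqrt{n_m}\le V_m/4$. Define $e_m$ by scaling the first $k_m$ terms so that they sum to $h_m$, and the remaining terms so that they sum to $-h_m$.

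A complete burst now contributes zero, and any part of a burst of coordinate $j$ contributes at most $h_j$ in absolute value. The expected number of its bursts that meet $[0,n)$ and are interrupted or cross an endpoint is at most $n\delta_j/(4n_j)+\delta_j$. The signs of the bursts are independent, so
$$\|S_n(f_j)\|^2\le2c_0^2\delta_jn\qquad\text{for }n\ge n_j .$$
By independence and (3.8), $S_{n_m}/\sqrt{n_m}$ is tight. If $Z_n/b_n\Rightarrow B$, it follows that $b_{n_m}=O(\sqrt{n_m})$.

With probability bounded away from zero, coordinate $m$ has a complete burst in $[0,n_m)$. The sign of the first such burst is independent of the restart times and of the other coordinates. So, with conditional probability at least $1/2$, the partial sums of $g$ move by at least $c_0\sqrt{n_m}$ over its first $k_m$ steps. Since $k_m/n_m\le\delta_m\to0$, the sequence $Z_{n_m}/b_{n_m}$ is not tight in $C[0,1]$. This contradiction proves (a). $\square$

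## 4. Applications

### 4.1. CLT under a moment condition on the weight

For an individual pair $(r,L)$, Theorem 2 may refute only the functional CLT. Over moment classes, the thresholds are exact for the ordinary CLT as well.

**Corollary 1** *Fix a rate $r$ and $q\in[2,\infty]$. Consider all chains that satisfy B1 and B2 with some $\Lambda\in L^q(\pi)$, and all centered Lipschitz functions with $\liminf\sigma_n^2/n>0$. Then $S_n/\sigma_n\Rightarrow N(0,1)$ under $P$ for all of them if and only if*
$$\sum_{k<n}r(k)=o(\sqrt n)\quad\text{when }q>2,\qquad\qquad\sum_nr(n)^2<\infty\quad\text{when }q=2 .$$

*Proof.* Sufficiency is Theorem 1. For necessity we use Theorem 2(b) and $\sigma_n\ge E|S_n|$. The example with $\Lambda=1$ settles $q>2$.

If $\sum r(n)^2=\infty$, choose $n_m$ with $A_m:=(\sum_{k<n_m}r(k)^2)^{1/2}\ge4^m$, and put
$$L(u)=1+\sum_{m\ge1}2^{-m}A_m^{-1}\sqrt{n_m}\;r(\lceil n_mu\rceil-1).$$
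The $m$th term has norm $2^{-m}$ in $L^2(0,1)$, so $L$ is a square-integrable envelope. Also $\Theta(n_m)\ge2^{-m}A_m\sqrt{n_m}\ge2^m\sqrt{n_m}$. Theorem 2(b) gives a counterexample with $\Lambda\in L^2(\pi)$. $\square$

### 4.2. CLT with an infinite asymptotic variance

We next consider rates that satisfy (1.1) but not (1.3), such as $r(n)\asymp1/(\sqrt n\log n)$. At every such rate, Theorem 1 needs both its normalization and assumption B1.

**Proposition 2** *Let the rate $r$ satisfy (1.1) but not (1.3). Each of the following occurs for some chain on a compact space with $w_n\le r(n)$ for all $n$, and some centered Lipschitz function.*

*(a) B1 holds, $\sigma_n^2/n\to\infty$, and $Z_n/\sigma_n\Rightarrow B$ from every starting point.*

*(b) B1 fails, $\liminf\rho_n/\sqrt n>0$, and under $P$ the CLT fails under every normalization.*

*Proof.* (a) Use the Bernoulli shift with rate $r$. For $j\ge0$, let
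$$c_j=r(2^j)-r(2^{j+1}),\qquad\phi_j(x)=\operatorname{sign}(x_0+\dots+x_{2^j-1}),$$
with $\operatorname{sign}0=0$. For a set $J$ of indices, put $g_J=\sum_{j\in J}c_j\phi_j$. This function is centered. It is 2-Lipschitz, because $\sum_{j:2^j>k}c_j\le r(k)$.

For $0\le i<2^j$, symmetry gives
$$E[\phi_j(X_k)y(X_{k-i})]=2^{-j}E|\xi_1+\dots+\xi_{2^j}|\ge c2^{-j/2}.$$
For all other $i$ the expectation is zero. By the Cauchy–Schwarz inequality,
$$\liminf_n\frac{\|S_n(g_J)\|}{\sqrt n}\ge\liminf_n\frac{E[S_n(g_J)S_n(y)]}{n}\ge c\sum_{j\in J}c_j2^{j/2}.\tag{4.1}$$
Since $r(2^j)=\sum_{i\ge j}c_i$, the failure of (1.3) gives $\sum_jc_j2^{j/2}=\infty$. Take $J=\{0,1,\dots\}$ and apply Theorem 1.

(b) We again use independent coordinates. For coordinate $m$, evaluate $g_{J_m}$ along its own sign sequence, where the $J_m$ are disjoint finite sets. This process is finitely dependent, so $S_n(g_{J_m})/\sqrt n\Rightarrow N(0,\nu_m^2)$ for some $\nu_m$. By (4.1), $\nu_m$ can be made arbitrarily large while $d_m:=\sum_{j\in J_m}c_j$ is arbitrarily small.

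Let $N_m\ge2^{\max J_m}$ be odd. Let $I_k^m$ be the indicator that, at time $k$, the last $N_m$ terms of a second sign sequence have a positive sum. Given the signs, draw independent variables $Y_k^m\in\{-d_m,d_m\}$, the mean of $Y_k^m$ being $I_k^m$ times the current value of $g_{J_m}$. The state of coordinate $m$ consists of $Y^m$ and the last $N_m$ terms of both sign sequences. The distance between two distinct states is $|Y-Y'|+2^{-m}r(N_m)$.

This coordinate is exactly stationary after $N_m$ steps. At an earlier time $n$, couple its $Y$-component optimally with the stationary one, which is symmetric. The cost is at most
$$|E_xY_n^m|+2^{-m}r(n)\le\sum_{j\in J_m:2^j>n}c_j+2^{-m}r(n).$$
Add a fresh sign coordinate $y$, and use the sum metric. The space is compact, and after rescaling the metric, $w_n\le r(n)$. The function $g=y+\sum_mY^m$ is centered and Lipschitz, and $E|S_n|\ge E|S_n(y)|$.

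Starting from $n_0=1$, choose the parameters in the following order.

1. Take $D_{m-1}\ge1$ with $\|S_n(y+Y^1+\dots+Y^{m-1})\|\le D_{m-1}\sqrt n$ for all $n$.
2. Take $J_m$ with $\nu_m\ge mD_{m-1}$ and $d_m\le2^{-m}/n_{m-1}$.
3. Take $n_m>n_{m-1}$ such that $S_{n_m}(g_{J_m})/(\nu_m\sqrt{n_m})$ is within $1/m$ of $N(0,1)$ in Kolmogorov distance.
4. Take $N_m$ so large that $I^m$ is constant on $[0,n_m)$ with probability at least $1-1/m$.

At time $n_m$, the earlier coordinates contribute at most $D_{m-1}\sqrt{n_m}$ in $L^2$, and the later ones at most 1. The deviations of $Y_k^m$ from their conditional means contribute at most $\sqrt{n_m}$ in $L^2$. Hence
$$S_{n_m}/(\nu_m\sqrt{n_m})\Rightarrow\tfrac12\delta_0+\tfrac12N(0,1),$$
and the CLT fails under every normalization. By Theorem 1, B1 cannot hold. $\square$

### 4.3. CLT for non-Lipschitz functions of a contractive chain

Jin and Tan (2020) verify a one-step contraction for an unadjusted Langevin algorithm and for a family of autoregressions, and deduce CLTs for Lipschitz functions. Their family includes
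$$X_{n+1}=(X_n+\zeta_{n+1})/2,\qquad\zeta_n\text{ independent Bernoulli}(1/2),\tag{4.2}$$
on $[0,1]$. The stationary partial sums of this chain have the law of the sums $\sum_{k<n}g(2^kt\bmod1)$ studied by Kac (1946). We now find how far the Lipschitz condition can be relaxed.

**Corollary 2** *Suppose that $W(\delta_xQ,\delta_yQ)\le\gamma\psi(x,y)$ for some $\gamma\in(0,1)$ and all $x,y$, and that $\pi$ has a finite second moment. Let $g$ be centered, with $\liminf\sigma_n^2/n>0$ and $|g(x)-g(y)|\le\omega(\psi(x,y))$. Here $\omega$ is increasing and concave, $\omega(0)=0$, and*
$$\omega(t)=o\big((\log1/t)^{-1/2}\big)\quad\text{as }t\to0.\tag{4.3}$$
*Then $Z_n/\sigma_n\Rightarrow B$ from every starting point. If $o$ is replaced by $O$ in (4.3), the stationary CLT can fail under every normalization, already for the chain (4.2).*

*Proof.* The metric $\omega\circ\psi$ is Polish, $g$ is Lipschitz for it, and B1 holds for it by Jensen's inequality. Let $\tilde w_n$ be the corresponding distance to equilibrium. Concavity gives $\omega(st)\le(1+s)\omega(t)$, so
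$$\tilde w_n(x)\le\omega(\gamma^nw_0(x))\le\omega(\gamma^{n/2})+\omega(1)\gamma^{n/2}w_0(x).$$
The first term satisfies B3′(i) with a constant weight. The second satisfies B3′(ii), because $w_0\in L^2(\pi)$. The derivation of (3.1) is additive in the two terms, so Lemma 2(b) gives $\|H_n^*\|=o(\sqrt n)$ for the new metric. Also $H_n(x)=o(\sqrt n)$ for every $x$. Proposition 1 proves the first assertion.

For the second, use (3.6) with $Tx=2x\bmod1$, any integers with $n_{m+1}\ge4^mn_m$, and $y$ equal to $\sqrt2$ times the cosine of period 1. Since $Qy=0$, the $y(X_k)$ are bounded stationary ergodic martingale differences of variance 1. They satisfy Donsker's theorem (Billingsley, 1968, Theorem 23.1). Hence the nondegeneracy and the non-normal limit found in Case 1 of Theorem 2 are unchanged.

Finally,
$$|g_m(x)-g_m(x')|\le Cn_m^{-1/2}\min\{1,4^{n_m}|x-x'|\}.$$
If $|x-x'|\le16^{-k}$, the terms with $n_m\ge k$ sum to $O(k^{-1/2})$ and the others to $O(4^{-k})$. So $g$ has modulus of continuity $O((\log1/t)^{-1/2})$. $\square$

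**Remark 2** For (4.2), Peligrad and Utev (2006, Corollary 5) obtain a CLT with finite asymptotic variance from a mean-square approximation condition, which does not require continuity. In terms of a uniform modulus, their condition asks for $\sum_n\omega(2^{-n})/\sqrt n<\infty$. Corollary 2 also covers moduli for which this series diverges, such as $(\log1/t)^{-1/2}(\log\log1/t)^{-\alpha}$ with $0<\alpha\le1$, and shows that $\alpha=0$ is not enough.

## References

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.

Brown, A. (2026). Implications of weak convergence rates of Markov transition kernels. arXiv:2604.25867.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1** 19–42.

Butkovsky, O. (2014). Subgeometric rates of convergence of Markov processes in the Wasserstein metric. *Ann. Appl. Probab.* **24** 526–552.

Cuny, C. and Merlevède, F. (2014). On martingale approximations and the quenched weak invariance principle. *Ann. Probab.* **42** 760–793.

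Davis, B. (1970). On the integrability of the martingale square function. *Israel J. Math.* **8** 187–190.

Dedecker, J. (2015). On the optimality of McLeish's conditions for the central limit theorem. *C. R. Math.* **353** 557–561.

Dehling, H., Denker, M. and Philipp, W. (1986). Central limit theorems for mixing sequences of random variables under minimal conditions. *Ann. Probab.* **14** 1359–1370.

Durmus, A., Fort, G. and Moulines, E. (2016). Subgeometric rates of convergence in Wasserstein distance for Markov chains. *Ann. Inst. H. Poincaré Probab. Statist.* **52** 1799–1822.

Glynn, P. W. and Iglehart, D. L. (1990). Simulation output analysis using standardized time series. *Math. Oper. Res.* **15** 1–16.

Jin, R. (n.d.). Central limit theorems for Markov chains from Wasserstein convergence rates. Revised version of arXiv:2002.09427.

Jin, R. and Tan, A. (2020). Central limit theorems for Markov chains based on their convergence rates in Wasserstein distance. arXiv:2002.09427.

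Kac, M. (1946). On the distribution of values of sums of the type $\sum f(2^kt)$. *Ann. of Math.* **47** 33–49.

Komorowski, T. and Walczuk, A. (2012). Central limit theorem for Markov processes with spectral gap in the Wasserstein metric. *Stochastic Process. Appl.* **122** 2155–2184.

Maxwell, M. and Woodroofe, M. (2000). Central limit theorems for additive functionals of Markov chains. *Ann. Probab.* **28** 713–724.

Merlevède, F. and Peligrad, M. (2000). The functional central limit theorem under the strong mixing condition. *Ann. Probab.* **28** 1336–1352.

Peligrad, M. and Utev, S. (2005). A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.* **33** 798–815.

Peligrad, M. and Utev, S. (2006). Central limit theorem for stationary linear processes. *Ann. Probab.* **34** 1608–1622.

Volný, D. (2010). Martingale approximation and optimality of some conditions for the central limit theorem. *J. Theoret. Probab.* **23** 888–903.

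Wu, W. B. and Woodroofe, M. (2004). Martingale approximations for sums of stationary processes. *Ann. Probab.* **32** 1674–1690.
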